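# Minimax Nonparametric Classification at All Sample Sizes Simultaneously

Claude

*Autonomous unpublished manuscript*

***Abstract*—Yang (1999) proved that when a class of conditional probabilities contains suitable hypercubes, the minimax regret in classification has the order $\epsilon_n$ given by its metric entropy. The least favorable function in that theorem changes with the sample size $n$. We ask what a single function can force at all sample sizes at once. For a broad family of classes we identify these regret curves up to constant factors. The lower bounds hold almost surely, and one adaptive rule attains them. For polynomial entropy, a nonincreasing sequence $a_n$ can be forced exactly when $\sum_n n^{-1}(a_n/\epsilon_n)^\kappa<\infty$. We find $\kappa$ for Besov, Lipschitz, ellipsoidal, anisotropic, and bounded variation classes. It depends on parameters that do not affect the minimax rate.**

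**For every closed convex class satisfying Yang's conditions with entropy of order $\epsilon^{-1/s}$, convergence of the series with exponent $(2s+1)/(2s+2)$ is sufficient, and convergence with exponent $2$ is necessary. Neither condition can be improved.**

***Index Terms*—Besov classes, individual lower bounds, learning curves, mean error probability regret, metric entropy, nonparametric classification.**

## I. Introduction

Let $(X_i,Y_i)$, $i\ge1$, be independent copies of $(X,Y)$, where $Y\in\{0,1\}$ and $X$ has distribution $P$ with density $h$. The function $f(x)=\Pr\{Y=1\mid X=x\}$ is known to lie in a class $\mathcal F$. We always write $g=2f-1$, and we code labels and decisions by $\pm1$, with $\operatorname{sgn}0=1$.

A *rule* $\delta$ is a sequence of classifiers $\delta_n$, each using the first $n$ observations. The excess of its error probability over the Bayes error, and its mean error probability regret, are

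$$L(f;\delta_n)=\int |g|\,1\{\delta_n\ne\operatorname{sgn}g\}\,dP,\qquad r(f;\delta;n)=EL(f;\delta_n).$$

Yang [19, Theorem 2] showed, under a hypercube condition, that

$$\inf_\delta\sup_{f\in\mathcal F}r(f;\delta;n)\asymp\epsilon_n,\qquad M(\epsilon_n)=n\epsilon_n^2,\tag{1}$$

where $M$ is the order of the metric entropy of $\mathcal F$. Later work obtained rates under margin conditions [5], [16] and exponential deviation bounds [14]. In these results the hard distribution may depend on $n$.

### A. Lower Bounds for a Fixed Function

In an application $f$ stays fixed while data accumulate, and (1) does not describe that situation. For a fixed $f$, the regret of a consistent plug-in rule is of smaller order than the root mean squared error of its estimator [12, Theorem 6.5]. Yang points out this contrast and attributes it to a lack of uniformity.

The closest result to ours is due to Antos [1]. For Hölder classes, any $b_n\to0$, and any rule, he finds an $f$ whose regret is at least of order $b_n\epsilon_n$ for *infinitely many* $n$. The individual lower rates in [2], [3] and in universal learning [8], [13] are also defined along subsequences. A subsequence can be arbitrarily sparse, so such statements leave open what happens at most sample sizes.

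We use two stronger notions.

- A positive sequence $a_n$ is a *sustained lower rate* for $\mathcal F$ if every rule has $\liminf_n r(f;\delta;n)/a_n>0$ for some $f\in\mathcal F$.
- The class $\mathcal F$ *forces* $a_n$ if there is a prior on $\mathcal F$ such that, for every rule, under the joint law of $f$ and the data,

$$\Pr\{L(f;\delta_n)\ge a_n\text{ for all }n\ge1\}\ge\tfrac12,\qquad \Pr\{L(f;\delta_n)\ge a_n\text{ for all large }n\}=1.$$

If $a_n$ is forced, Fubini's theorem gives, for each rule, one $f\in\mathcal F$ with $r(f;\delta;n)\ge a_n/2$ for **every** $n$.

### B. How Much of the Minimax Rate Can Be Sustained?

Theorem 1 describes all sustained lower rates under two matching conditions. The rate (1) is what it gives when attention is restricted to one sample size. Theorem 2 gives the best possible bounds for closed convex classes under Yang's conditions.

For example, on a $d$-dimensional Besov ball with smoothness $\alpha$, integrability $q$, and fine index $\sigma$, the sequence $n^{-\alpha/(2\alpha+d)}(\log n)^{-\lambda}$ is sustained if and only if

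$$\lambda>1+\frac{d}{2\alpha+d}\Big(\frac1\sigma-\frac1q\Big).$$

The mechanism is that regret arises where $|g|$ is comparable to the current noise level. Different noise levels need different parts of the feature space, and these parts have total probability at most one.

Section II contains the characterization, and Section III treats general classes. Examples follow in Section IV. All proofs are collected in Section V.

## II. Regret Curves Forced by a Single Function

### A. Allocations

Let $M\ge1$ be nonincreasing on $(0,\infty)$, with

$$M(\epsilon)\ge c\epsilon^{-\eta}\quad(0<\epsilon\le1)\tag{2}$$

for some $c,\eta>0$. Put $M_j=M(2^{-j})$ and $\epsilon_n=\inf\{\epsilon:M(\epsilon)\le n\epsilon^2\}$. The *polynomial case* means $M(\epsilon)=\epsilon^{-1/s}$ on $(0,1]$ with $s>0$, so that $\epsilon_n=n^{-s/(2s+1)}$.

Positive constants $c,C$ may change from line to line. They do not depend on $n$, $f$, the rule, or the allocation defined next.

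An *allocation* is a nonnegative sequence $p=(p_j)_{j\ge1}$ with $\sum p_j\le1$. It is *regular* if

$$p_j\ge(j+5)^{-2},\qquad 2^{-1/2}\le p_{j+1}/p_j\le2^{1/2}\quad\text{for all }j.$$

For $\theta\in[-1,1]$ and any nonnegative sequence $p$, define

$$\epsilon_n(p,\theta)=\sup\big\{x^{1+\theta}2^{-j}:\ j\ge1,\ 0<x\le p_j,\ n(x^\theta2^{-j})^2\le M_j\big\},\tag{3}$$

with $\sup\emptyset=0$. To interpret (3), perturb a fraction $x$ of $M_j$ cells by $\pm x^\theta2^{-j}$. The constraint says that $n$ observations do not reveal the signs, and $x^{1+\theta}2^{-j}$ is the cost of guessing them.

For a nonnegative sequence $a$, write

$$S_\kappa(a)=\sum_{n\ge1}\frac1n\Big(\frac{a_n}{\epsilon_n}\Big)^\kappa .$$

*Lemma 1:*

1) If $\epsilon_n\le1$, the supremum of $\epsilon_n(p,\theta)$ over allocations lies between $\epsilon_n/2$ and $\epsilon_n$.
2) In the polynomial case, define $\kappa$ by
$$\frac1\kappa=1+\frac{\theta}{2s+1}.\tag{4}$$
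For every allocation $p$, the sequence $a_n=\epsilon_n(p,\theta)$ has $S_\kappa(a)\le C$. Conversely, a positive nonincreasing sequence with $S_\kappa(a)<\infty$ satisfies $a_n=O(\epsilon_n(p,\theta))$ for some regular allocation $p$.

### B. Matching Bounds

A *cell system* with constant $b\in(0,1]$ consists, for each $j\ge j_0$, of $D_j\ge bM_j$ disjoint measurable sets $I_{ji}$ and measurable functions $\phi_{ji}$ such that

$$|\phi_{ji}|\le1_{I_{ji}},\qquad P(I_{ji})\le\frac1{bD_j},\qquad P\{|\phi_{ji}|\ge b\}\ge\frac b{D_j}.\tag{5}$$

We call $j$ the *layer*. Cells in different layers need not be nested.

*Assumption 1 (index $\theta$):* There is a cell system such that $(1+g)/2\in\mathcal F$ for every

$$g=b\sum_{j\ge j_0}p_j^\theta2^{-j}\sum_i\tau_{ji}\phi_{ji},\qquad\tau_{ji}\in\{-1,0,1\},\tag{6}$$

that meets the following requirements. The allocation $p$ is regular. At most $p_jD_j$ cells of layer $j$ are *active*, meaning that $\tau_{ji}\ne0$. No active cell is contained in an active cell of an earlier layer.

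A *dyadic grid* divides $[0,1]^d$ into $D=2^{l_1+\cdots+l_d}$ equal boxes with sides $2^{-l_1},\ldots,2^{-l_d}$. Let $E_k(g,\mathcal Q)_q$ be the $L_q$ distance, under Lebesgue measure, from $g$ to the functions that are polynomials of degree at most $k$ on each box of the grid $\mathcal Q$.

*Assumption 2 (indices $q,\sigma\in[1,\infty]$):* The feature space is $[0,1]^d$, and $h$ is a Lebesgue density bounded by $A$. There are $k\ge2$, $B\ge1$, and dyadic grids $\mathcal Q_j$ with at most $BM_j$ boxes such that

$$\big\|\big(2^jE_k(g,\mathcal Q_j)_q\big)_{j\ge1}\big\|_{\ell_\sigma}\le B\quad\text{for all }f\in\mathcal F.$$

Define a rule $\delta^*$ as follows. For each dyadic grid and each $k\ge2$, choose in every box the sign of a polynomial of degree at most $k$, with rational coefficients, that makes the fewest errors there among the first $\lfloor n/2\rfloor$ observations. Among the resulting classifiers, minimize the error frequency on the other $n'$ observations plus $\sqrt{(k+\log_2D)/n'}$. Related classifiers on dyadic partitions are studied in [7].

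*Theorem 1:*

1) Under Assumption 1, $\mathcal F$ forces $c\,\epsilon_n(p,\theta)$ for every allocation $p$.
2) Under Assumption 2, put $\theta=1/\sigma-1/q$. For every $f\in\mathcal F$ there is an allocation $p$ such that
$$r(f;\delta^*;n)\le C\epsilon_n(p,\theta)\quad\text{for all }n\ge1.$$

*Corollary 1:* Suppose both assumptions hold, with $\theta=1/\sigma-1/q$. A positive sequence $a_n$ is a sustained lower rate if and only if $a_n=O(\epsilon_n(p,\theta))$ for some allocation $p$.

In the polynomial case, let $\kappa$ be given by (4). A positive nonincreasing sequence is then a sustained lower rate if and only if

$$\sum_{n\ge1}\frac1n\Big(\frac{a_n}{\epsilon_n}\Big)^\kappa<\infty.\tag{7}$$

Moreover, $\sup_{f\in\mathcal F}S_\kappa(r(f;\delta^*;\cdot))<\infty$.

*Remarks:*

1) By Lemma 1, optimizing the allocation for one $n$ recovers (1).
2) The lower bound allows the rule to know $h$, $\mathcal F$, and $p$. The rule $\delta^*$ uses none of them, and its bound does not require $h$ to be bounded away from zero.

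## III. Sustained Rates for General Classes

We now return to an arbitrary feature space and to the hypotheses behind (1).

*Assumption 3:* The $L_2(P)$ metric entropy of $\mathcal F$ is of order $M$, and nets with log-cardinality of this order can be constructed without knowing $h$ exactly. The class is rich: $\liminf_{\epsilon\to0}M(\tau\epsilon)/M(\epsilon)>1$ for some $\tau\in(0,1)$. There is a cell system such that

$$\frac12+2^{-j}\sum_i\tau_i\phi_{ji}\in\mathcal F\quad\text{for all }j\ge j_0\text{ and }\tau_i\in\{-1,1\}.\tag{8}$$

These conditions follow from those of [19, Theorem 2]: take the translates in Yang's hypercube at $\epsilon=2^{-j}$, and divide his perturbation by $\epsilon$. Richness implies (2). By [19, Lemma 1 and Theorem 1], there are estimators with

$$\sup_{f\in\mathcal F}E\|\hat f_n-f\|_{L_2(P)}^2\le C_0\epsilon_n^2.\tag{9}$$

*Theorem 2:* Let $\mathcal F$ be convex, be closed under uniform convergence, and satisfy Assumption 3.

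1) For every allocation $p$, the class forces $c\,\epsilon_n(p,1)$.
2) The plug-in rule $\delta_n=\operatorname{sgn}(2\hat f_n-1)$ satisfies
$$\sup_{f\in\mathcal F}\ \sum_{j\ge0}\Big[2^j\sup_{n:\,\epsilon_n\le2^{-j}}r(f;\delta;n)\Big]^2\le C.\tag{10}$$
3) In the polynomial case, for positive nonincreasing sequences,
$$S_{(2s+1)/(2s+2)}(a)<\infty\ \Longrightarrow\ a\text{ is a sustained lower rate}\ \Longrightarrow\ S_2(a)<\infty.$$
Both implications are best possible for every $s>0$. The first is an equivalence for some class satisfying the hypotheses. Every such sequence with $S_2(a)<\infty$ is sustained for some class satisfying the hypotheses.

*Remarks:*

1) The upper bound in (1) says that each term of (10) is bounded. Theorem 2 bounds their sum, using only (9). This gives a uniform, quantitative form of [12, Theorem 6.5].
2) Part 1 contains the lower bound in (1). It also extends the result of Antos [1] to all classes in Theorem 2. Given positive $b_n\to0$, choose $n_m$ with $b_{n_m}\le8^{-m}$ and distinct $j_m\ge1$ with $\epsilon_{n_m}/2\le2^{-j_m}<\epsilon_{n_m}$. The allocation $p_{j_m}=2^{-m}$ gives $\epsilon_{n_m}(p,1)\ge4^{-m}\epsilon_{n_m}/2$.
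3) Some condition beyond (8) is needed for a fixed $f$. The hypercubes alone form a countable class, and penalized empirical selection has regret $O(n^{-1/2})$ at each of its members.

## IV. Examples

### A. Function Classes

Each class below is restricted to functions with values in $[0,1]$. Its radii are chosen so that the constant $1/2$ satisfies the defining constraints strictly. We assume $1/A\le h\le A$, although the upper bounds need only $h\le A$. The named classes are those of [19, Section V].

1) *General moduli of smoothness:* Let $\Omega_i(f,u)_q=\sup_{0<v\le u}\|\Delta_{i,v}^{k_i}f\|_q$, where $\Delta_{i,v}^{k_i}$ is the difference of order $k_i$ and step $v$ in coordinate $i$, taken within $[0,1]^d$. Let $w_i$ be continuous and strictly increasing, with $w_i(1)=1$ and, for some $\nu>0$,
$$c\lambda^{k_i-\nu}\le\frac{w_i(\lambda u)}{w_i(u)}\le C\lambda^\nu\qquad(0<\lambda,u\le1).\tag{11}$$
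The class is defined by a bound on
$$\max_i\big\|\big(\Omega_i(f,2^{-l})_q/w_i(2^{-l})\big)_{l\ge0}\big\|_{\ell_\sigma}.$$
Set $M(\epsilon)=\prod_i1/w_i^{-1}(\epsilon)$ for $\epsilon\le1$.

2) *Lipschitz and anisotropic classes:* These are cases of 1) with $\sigma=\infty$. For $\mathrm{Lip}_{\alpha,q}(C)$ with $\alpha<1$, take $d=k_1=1$ and $w_1(u)=u^\alpha$. For $V(\boldsymbol k,\boldsymbol\beta,C)$ with $\beta_i<k_i$, take $q=2$ and $w_i(u)=u^{\beta_i}$.

3) *Besov and ellipsoidal classes:* The ball $B^\alpha_{\sigma,q}(C)$ has $w_i(u)=u^\alpha$, $\alpha>0$, with differences of order greater than $\alpha$ in all directions. The trigonometric ellipsoid $\mathcal E(\{k^\alpha\},C)$ is, by Parseval's identity, a ball for a norm equivalent to the periodic Besov norm with $d=1$ and $q=\sigma=2$.

4) *Prescribed moduli of derivatives:* In $\Lambda^{d,2}_{m,\omega}$, derivatives up to order $m$ are bounded in $L_2$, and those of order $m$ have $L_2$ modulus of continuity at most $\omega$. We assume that $\omega/\omega(1)$ satisfies the conditions in 1) with $k_i=1$. Here $q=2$, $\sigma=\infty$, and $w_i(u)=u^m\omega(u)/\omega(1)$.

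5) *Bounded variation and first-order Lipschitz classes:* For $BV(C)$ and $\mathrm{Lip}_{1,q}(C)$ on $[0,1]$, set $M(\epsilon)=1/\epsilon$ for $\epsilon\le1$.

### B. Sustained Rates for the Examples

*Proposition 1:* Classes 1)–4) satisfy Assumptions 1 and 2 with $\theta=1/\sigma-1/q$. The classes in 5) satisfy Assumption 1 with $\theta=0$, and a nearest neighbor rule attains the upper bound of Theorem 1 on them with $\theta=0$.

The characterization in Corollary 1 therefore holds in every case. For class 4) it has $\theta=-1/2$. The table gives the exponent in (7) for the polynomial cases. In each row, $\epsilon_n(\log n)^{-\lambda}$ is sustained exactly when $\lambda>1/\kappa$.

| Class | Minimax rate $\epsilon_n$ | $1/\kappa$ |
|---|---|---|
| $\mathcal E(\{k^\alpha\},C)$ | $n^{-\alpha/(2\alpha+1)}$ | $1$ |
| $BV(C)$, $\mathrm{Lip}_{1,q}(C)$ | $n^{-1/3}$ | $1$ |
| $\mathrm{Lip}_{\alpha,q}(C)$, $\alpha<1$ | $n^{-\alpha/(2\alpha+1)}$ | $1-\frac1{q(2\alpha+1)}$ |
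| $B^\alpha_{\sigma,q}(C)$ | $n^{-\alpha/(2\alpha+d)}$ | $1+\frac d{2\alpha+d}\big(\frac1\sigma-\frac1q\big)$ |
| $V(\boldsymbol k,\boldsymbol\beta,C)$, $\alpha^{-1}=\sum\beta_i^{-1}$ | $n^{-\alpha/(2\alpha+1)}$ | $\frac{4\alpha+1}{4\alpha+2}$ |

Classes with the same order of entropy can thus have different sustained rates.

Proposition 1 covers each family to which Yang applies his Theorem 2. It omits the borderline values $\beta_i=k_i$ and concave moduli $\omega$ that violate the conditions in 1). Our Theorem 2 applies to those cases, but we do not determine their exact criterion.

## V. Proofs of the Results

For a regular allocation $p$, write

$$t_j=p_j^\theta2^{-j},\qquad e_j=p_jt_j,\qquad N_j=M_j/t_j^2,\qquad j(n)=\min\{j:N_j\ge n\}.$$

Regularity gives

$$2^{-3/2}\le\frac{t_{j+1}}{t_j}\le2^{-1/2},\qquad\frac14\le\frac{e_{j+1}}{e_j}\le1,\qquad t_j\le(j+5)^22^{-j}.\tag{12}$$

In particular, $N_j$ increases to infinity. The next lemma lets us work with regular allocations only.

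*Lemma 2:* Let $u_j\ge0$ and $\sum u_j\le U$, where $U\ge1$. Put $K=8U$. There is a regular allocation $p$ with $u_j\le Kp_j$ for all $j$ and

$$\epsilon_n(u,\theta)\le4K^2e_{j(n)}\le4K^2\epsilon_n(p,\theta)\quad\text{for all }n.$$

*Proof of Lemma 2:* Take $p_j=(j+5)^{-2}+K^{-1}\sum_lu_l2^{-|j-l|/2}$. Its sum is at most $1/5+6/8$, and each of its two parts satisfies the ratio condition.

Let $(j,x)$ be feasible in (3) for $u$. Put $t=x^\theta2^{-j}$ and $J=j(n)$. If $j\ge J$, then $xt\le K^2e_j\le K^2e_J$.

If $j<J$, then $nt^2\le M_{J-1}<nt_{J-1}^2$, so $t<t_{J-1}$. For $\theta>0$ this implies $x<p_{J-1}$. For $\theta\le0$, put $m=J-1-j$. Then

$$t_{J-1}>t\ge t_j/K\ge2^{m/2}t_{J-1}/K,$$

so $2^{m/2}\le K$ and $x\le K2^{m/2}p_{J-1}\le K^2p_{J-1}$. In both cases $xt\le K^2e_{J-1}\le4K^2e_J$.

Finally, $(J,p_J)$ is feasible for $p$. ∎

*Proof of Lemma 1:* For Part 1, take $p_j=1$ for the $j$ with $\epsilon_n/2\le2^{-j}<\epsilon_n$. Then $(j,1)$ is feasible. Conversely, let $(j,x)$ be feasible with $x\le1$. If $2^{-j}\le\epsilon_n$, its value is at most $\epsilon_n$. Otherwise $M_j\le n\epsilon_n^2$, and its value is at most $\sqrt{M_j/n}\le\epsilon_n$.

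For Part 2, put $\beta=s/(2s+1)$. A regular allocation has $N_j=2^{j/\beta}p_j^{-2\theta}$, and hence $e_j=p_j^{1/\kappa}N_j^{-\beta}$. Therefore

$$\sum_n\frac1n\big(n^\beta e_{j(n)}\big)^\kappa\le\sum_jp_j\sum_{n\le N_j}\frac1n\Big(\frac n{N_j}\Big)^{\beta\kappa}\le C.$$

Lemma 2 now gives the first claim for all allocations.

If $a$ is nonincreasing and $S_\kappa(a)<\infty$, grouping the terms with $2^{i-1}<n\le2^i$ gives

$$\sum_i(2^{i\beta}a_{2^i})^\kappa<\infty.\tag{13}$$

Set $x_i=(2^{i\beta}a_{2^i})^\kappa+(i+1)^{-2}$ and $j_i=\lceil\beta(i+1+2\theta\log_2x_i)\rceil$. Since $|\log x_i|=O(\log i)$, we have $j_i\ge1$ for large $i$. The sequence $u_j=\sum_{i:j_i=j}x_i$ is summable.

For large $i$ and $2^i\le n<2^{i+1}$, the pair $(j_i,x_i)$ is feasible for $u$. Its value is at least $x_i^{1/\kappa}2^{-i\beta}/4\ge a_n/4$. Apply Lemma 2. ∎

For the lower bound we need a high-probability form of Assouad's hypercube argument [4].

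*Lemma 3:* Let $0<\rho,t\le1$, and let $I_1,\ldots,I_m$ be disjoint with $P(I_i)\le v$. Suppose $|\varphi_i|\le t1_{I_i}$ and that

$$g_\tau=g_0+\sum_i\tau_i\varphi_i,\qquad\tau\in\{-1,1\}^m,$$

is bounded in absolute value by $1/2$ for every $\tau$. Suppose also that $|\varphi_i|-|g_0|\ge\rho t$ on a set $G_i\subset I_i$ with $P(G_i)\ge\rho v$. If $\tau$ is uniform and $nvt^2\le1/\rho$, every classifier satisfies

$$\Pr\{L((1+g_\tau)/2;\delta_n)<c\,mvt\}\le2e^{-cm},$$

where $c>0$ depends only on $\rho$.

*Proof of Lemma 3:* The number of observations in $\bigcup I_i$ is binomial with mean at most $m/(\rho t^2)$. It exceeds twice this bound with probability at most $e^{-m/3}$. Condition on features for which it does not. We can then fix $\lceil m/2\rceil$ cells, each containing at most $4/(\rho t^2)$ observations.

For such a cell, let $R_i^\pm$ be the law of its labels when $\tau_i=\pm1$. At each point the two success probabilities lie in $[1/4,3/4]$ and differ by at most $t$. Their Kullback–Leibler divergence is thus at most $16t^2/3$, and $\mathrm{KL}(R_i^+,R_i^-)\le22/\rho$.

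The inequality $\sum\min(R^+,R^-)\ge\frac12e^{-\mathrm{KL}(R^+,R^-)}$ of [9] gives probability laws $R_i^0,\tilde R_i^\pm$ with

$$R_i^\pm=wR_i^0+(1-w)\tilde R_i^\pm,\qquad w=\tfrac12e^{-22/\rho}.$$

Generate the labels in these cells from the mixtures, using independent coins. Call a cell *erased* when $R_i^0$ is used. Given the features, coins, and all labels, the classifier is fixed, and the signs of the erased cells remain independent and uniform.

Changing $\tau_i$ reverses the Bayes decision throughout $G_i$, where $|g_\tau|\ge\rho t$. Hence at least one of its two values gives a loss of at least $\rho^2vt/2$ on $G_i$. The number of cells with such a loss therefore stochastically dominates a binomial variable with parameters $\lceil m/2\rceil$ and $w/2$. That variable is below $wm/8$ with probability at most $e^{-wm/32}$. ∎

*Proof of Theorem 1, Part 1:* As in [1], [2], the prior has independent signs at infinitely many scales. By Lemma 2, it suffices to force $ce_{j(n)}$ for a regular allocation.

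Choose an integer $K$ with $\sum_{m\ge1}2^{-Km/2}\le b/2$. We use the layers

$$\mathcal J=\{j_1,j_1+K,j_1+2K,\ldots\},$$

where $j_1\ge j_0$ is a large constant. Put $m_j=\lfloor b^2p_jD_j/4\rfloor$. By (2) and (12), we can choose $j_1$, independently of $p$, so that $\sum_{j\ge j_1}t_j\le1/2$ and $m_j\ge b^2p_jD_j/8$ for $j\ge j_1$.

Select the active cells one layer at a time. Let $U_j$ be the union of those selected before layer $j$. By (5),

$$P(U_j)\le\sum_{l\in\mathcal J}\frac{m_l}{bD_l}\le\frac b4.$$

At least half of the cells in layer $j$ therefore have $P(I_{ji}\cap U_j)\le b/(2D_j)$. Select $m_j$ of these. For each selected cell, the set

$$G_{ji}=\{|\phi_{ji}|\ge b\}\setminus U_j$$

has probability at least $b/(2D_j)$. In particular, the cell is not contained in an earlier active cell. Give all selected cells independent uniform signs in (6). By Assumption 1, this defines a prior on $\mathcal F$.

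Fix $j\in\mathcal J$ and condition on the signs of all other layers. On $G_{ji}$, earlier layers vanish and layer $j$ has absolute value at least $b^2t_j$. Later layers contribute at most $b^2t_j/2$, by (12) and the choice of $K$. Lemma 3 thus applies for every $n\le N_j$, with $t=t_j$, $v=1/(bD_j)$, and $\rho=b^2/2$. A union bound gives

$$\Pr\{L(f;\delta_n)<ce_j\text{ for some }n\le N_j\}\le2N_je^{-cm_j}.\tag{14}$$

By (2) and regularity,

$$N_j\le M_j4^j(j+5)^4\le CM_j^C,\qquad m_j\ge cM_j^{1/2}.$$

The right side of (14) is therefore at most $C/M_j\le C2^{-\eta j}$. Increase $j_1$ so that these bounds sum to at most $1/2$. With probability at least $1/2$, none of the events in (14) occurs. By the Borel–Cantelli lemma, almost surely only finitely many occur.

Given $n$, let $j$ be the least element of $\mathcal J$ with $j\ge j(n)$. Then $n\le N_j$, and $e_j\ge4^{-j_1-K}e_{j(n)}$ by (12). Since $j\to\infty$ with $n$, both requirements in the definition of forcing follow. ∎

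The upper bound rests on an inequality that records where $|g|$ is near the noise level. For $k\ge2$, put

$$\gamma=\frac1{8k},\qquad\psi(u)=\min(u,1/u)^\gamma,\qquad\Psi(t)=\int_{[0,1]^d}\psi(|g(x)|/t)\,dx,$$

with $\psi(0)=0$. The localization in the next proof is of the kind used under margin conditions [16]. Here polynomial approximation supplies the margin within each box.

*Lemma 4:* Let $h\le A$, and let $\mathcal Q$ be a dyadic grid with $D$ boxes. Let $\hat\chi$ minimize the number of errors on $n$ observations, in each box, over signs of rational polynomials of degree at most $k$. For $t\ge\sqrt{D/n}$ and $1\le q<\infty$,

$$EL(f;\hat\chi)\le Ct\Big[\Psi(t)+\big(E_k(g,\mathcal Q)_q/t\big)^q\Big],$$

where $C$ depends only on $A,d,k$. If $E_k(g,\mathcal Q)_\infty<t$, the second term can be omitted.

*Proof of Lemma 4:* Fix a box $Q$, of volume $|Q|=1/D$, and a rational polynomial $\pi$ of degree at most $k$. Write $L_Q$ for the loss restricted to $Q$, and put

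$$\chi_0=\operatorname{sgn}\pi,\qquad W=\frac1{|Q|}\int_Q\Big[\psi(|g|/t)+(|g-\pi|/t)^q\Big]dx.$$

It suffices to prove

$$EL_Q(\hat\chi)\le Ct|Q|W.\tag{15}$$

Indeed, we then take the infimum over $\pi$ and sum over boxes. The last assertion follows by letting $q\to\infty$. We may assume $P(Q)>0$.

Where $\chi_0\ne\operatorname{sgn}g$, we have $|g|\le|g-\pi|$. Splitting according to whether $|g|\le t$ gives

$$L_Q(\chi_0)\le At|Q|W.\tag{16}$$

For a polynomial sign $\chi$, consider the function

$$1_Q(x)\big[1\{\chi(x)\ne2y-1\}-1\{\chi_0(x)\ne2y-1\}\big].$$

Let $H(\zeta)$ be the supremum of the absolute difference between its sample mean and its expectation, over $\chi$ with $P(Q\cap\{\chi\ne\chi_0\})\le\zeta A|Q|$. Empirical minimization gives

$$L_Q(\hat\chi)\le L_Q(\chi_0)+H(\zeta)\tag{17}$$

whenever $\hat\chi$ meets this constraint. It always does so for $\zeta=1$.

These functions form a countable class with envelope $1_Q$. Polynomial signs have finite VC dimension, so the uniform entropy integral up to $u\le1$ is at most $Cu\sqrt{\log(e/u)}$. We use two maximal inequalities for such a class.

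- The supremum has second moment at most $CP(Q)/n$ [17, Theorem 2.14.1].
- Over functions with second moment below $u^2P(Q)$, where $u<1$, its mean is at most $C[u\sqrt{P(Q)\log(e/u)/n}+\log(e/u)/n]$ [18, Theorem 2.1].

Apply the second inequality with $u^2=2\zeta A|Q|/P(Q)\ge2\zeta$, or the first if this $u$ is at least one. Since $1/n\le t^2|Q|$, we obtain

$$EH(1)^2\le Ct^2|Q|^2,\qquad EH(\zeta)\le Ct|Q|\Big[\sqrt{\zeta\log(e/\zeta)}+t\log(e/\zeta)\Big].\tag{18}$$

Put $S=\sup_Q|\pi|/t$ and $S_0=(36d)^{2k}$. There are three cases.

*Case 1: $\int_Q|g-\pi|\ge t|Q|$.* Jensen's inequality gives $W\ge1$. Then (15) follows from (16)–(18) with $\zeta=1$.

*Case 2: $S\le S_0$.* Where $|g|\le2S_0t$, we have $|g|/t\le C\psi(|g|/t)$. Elsewhere $|g-\pi|\ge|g|/2\ge t$, so $|g|/t\le2(|g-\pi|/t)^q$. Every classifier therefore has $L_Q\le A\int_Q|g|\le Ct|Q|W$.

*Case 3: $\int_Q|g-\pi|<t|Q|$ and $S>S_0$.* The multivariate Remez inequality [10] states that

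$$\big|\{x\in Q:|\pi(x)|\le\lambda\sup\nolimits_Q|\pi|\}\big|\le4d\lambda^{1/k}|Q|.$$

Set $\zeta=18dS^{-1/(2k)}<1/2$. Together with Markov's inequality, this gives

$$\frac{|Q\cap\{|g|\le t\sqrt S\}|}{|Q|}\le4d(2/\sqrt S)^{1/k}+S^{-1/2}\le\frac\zeta2.\tag{19}$$

Since $|g|\le1$, it follows that $t\le S^{-1/2}$. Also, $|g-\pi|>4t$ on at most a quarter of $Q$. Hence $1\le|g|/t\le2S$ on at least half of $Q$, and

$$W\ge\tfrac12(2S)^{-\gamma}.\tag{20}$$

Suppose $\hat\chi$ violates the constraint defining $H(\zeta)$, and put $R=t\sqrt S\,\zeta A|Q|$. Wherever $\hat\chi$ and $\chi_0$ disagree, one of them is wrong. By (17) and (19),

$$H(1)+2L_Q(\chi_0)\ge L_Q(\hat\chi)+L_Q(\chi_0)\ge R/2.$$

Thus $H(1)\le2L_Q(\chi_0)$ or $H(1)\ge R/4$. Whether or not the constraint is violated, (17) now yields

$$L_Q(\hat\chi)\le3L_Q(\chi_0)+H(\zeta)+4H(1)^2/R.$$

By (18), the expectation of the last two terms is at most

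$$Ct|Q|\Big[\sqrt{\zeta\log(e/\zeta)}+S^{-1/2}\log(e/\zeta)+S^{-1/2}/\zeta\Big]\le Ct|Q|S^{-\gamma},$$

where we used $k\ge2$. Now (16) and (20) give (15). ∎

*Proof of Theorem 1, Part 2:* If $g=0$ almost everywhere, the regret is zero. Otherwise $\Psi>0$, and

$$\Psi(\lambda t)\le\max(\lambda,1/\lambda)^\gamma\,\Psi(t).\tag{21}$$

The map $y\mapsto y+\theta\log_2\Psi(2^{-y})$ is therefore an increasing bijection of the real line, with Lipschitz constant at most $3/2$. Let $y_j$ be the preimage of $j$, and put $u_j=\Psi(2^{-y_j})$. Then

$$\Psi(u_j^\theta2^{-j})=u_j,\qquad y_{j+1}-y_j\ge2/3.$$

The spacing of the $y_j$ gives

$$\sum_ju_j=\int_{\{g\ne0\}}\sum_j2^{-\gamma|y_j+\log_2|g(x)||}\,dx\le C.$$

Let $z_j=2^jE_k(g,\mathcal Q_j)_q$. Apply Lemma 2 to $u_j+(z_j/B)^\sigma$, or to $u_j$ if $\sigma=\infty$. We obtain a regular allocation $p$ with $u_j\le Cp_j$ and $z_j\le Cp_j^{1/\sigma}$. By (21) and $\theta=1/\sigma-1/q$,

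$$\Psi(t_j)\le u_j\max(p_j/u_j,\,u_j/p_j)\le Cp_j,\qquad E_k(g,\mathcal Q_j)_q\le Cp_j^{1/q}t_j.\tag{22}$$

We show that $r(f;\delta^*;n)\le Ce_{j(n)}$, which suffices. If $n=1$ or $j(n)=1$, then $j(n)\le8$ and $e_{j(n)}\ge c$, so the claim holds.

Otherwise let $j=j(n)-1$, so that $n>M_j/t_j^2$. Apply Lemma 4 to $\mathcal Q_j$ and the first $\lfloor n/2\rfloor$ observations, with $t=C_1t_j$. For a large enough constant $C_1$, its condition on $t$ holds and $E_k(g,\mathcal Q_j)_q/t\le p_j^{1/q}/2$. By (21) and (22), this candidate has regret at most $Ce_j$.

It remains to bound the cost of selection. Condition on the first half of the sample. By Hoeffding's inequality, the probability that some candidate's validation error differs from its true error by more than its penalty plus $x$ is at most

$$2e^{-2n'x^2}\sum_{k',l_1,\ldots,l_d}e^{-2(k'+l_1+\cdots+l_d)}\le Ce^{-2n'x^2}.$$

The regret of $\delta^*$ is thus at most that of any candidate, plus twice its penalty, plus $C/\sqrt n$. For our candidate these additional terms are at most

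$$Ct_j\sqrt{\frac{k+\log_2(BM_j)}{M_j}}\le Ct_j(j+5)^{-2}\le Ce_j,$$

by (2). Finally, $e_j\le4e_{j(n)}$. ∎

*Proof of Corollary 1:* Sufficiency follows from Part 1 of Theorem 1. For necessity, apply the definition of a sustained lower rate to $\delta^*$ and use Part 2. Lemma 1 gives the statements about series. ∎

*Proof of Theorem 2:* By convexity, (8) extends to $\tau_i\in[-1,1]$. For $g$ in (6) with $\theta=1$, the function $(1+g)/2$ is then a uniform limit of convex combinations of members of $\mathcal F$. Layer $j$ has weight $bp_j/2$, and the constant $1/2$ has the remaining weight. Thus Assumption 1 holds with $\theta=1$, which proves Part 1.

For Part 2, let $\Phi(u)=\int|g|1\{|g|\le u\}\,dP$. Summing a geometric series under the integral gives

$$\sum_{l\in\mathbb Z}2^l\Phi(2^{-l})\le2.\tag{23}$$

A wrong plug-in decision requires $|g|\le2|\hat f_n-f|$. By (9), for every $u>0$,

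$$r(f;\delta;n)\le\Phi(u)+4C_0\epsilon_n^2/u.$$

Let $x_j$ be the quantity in brackets in (10). If $x_j>0$, take $u=u_j=8C_02^{-j}/x_j$ and then the supremum over the relevant $n$. This gives $2^{-j}x_j/2\le\Phi(u_j)$, or

$$x_j^2\le16C_0\Phi(u_j)/u_j.$$

Group these indices according to the integer $l$ with $2^{-l-1}<u_j\le2^{-l}$. If $j_*$ is the least index in a group, then $x_j\le2^{1+j_*-j}x_{j_*}$ throughout that group. Its total contribution is at most $\frac{16}3x_{j_*}^2\le C2^l\Phi(2^{-l})$. Now (23) proves (10).

The first implication of Part 3 follows from Part 1 and Lemma 1. For the second, note that $\sum1/n$ is bounded on each range $2^{-j-1}<\epsilon_n\le2^{-j}$, uniformly in $j$. Hence (10) gives $S_2(r(f;\delta;\cdot))\le C$ for every $f\in\mathcal F$.

For sharpness, let $P$ be uniform on $[0,1]$. The Besov ball with smoothness $s$, $q=\infty$, and $\sigma=1$ is closed and convex, and satisfies Assumption 3 [19, Section V]. By Proposition 1, proved below, Corollary 1 applies to it with $\theta=1$. The first implication is an equivalence for this class.

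Now suppose $S_2(a)<\infty$. Put $\beta=s/(2s+1)$ and $i(j)=\lfloor(j-1)/\beta\rfloor$. The $i(j)$ are distinct, so the argument for (13) shows that $(2^ja_{2^{i(j)}})^2$ is summable. Lemma 2 gives a regular allocation $p$ and a constant $K$ with

$$a_n\le\sqrt{Kp_j}\,2^{-j}\quad\text{whenever }n\ge2^{(j-1)/\beta}.\tag{24}$$

Take disjoint intervals of lengths $p_j$, and divide the $j$th into $m_j=\lceil2^{j/s}\rceil$ equal cells. Let $\mathcal G$ consist of the functions that are constant on each cell, vanish outside the intervals, and are bounded in absolute value on the $j$th interval by

$$t'_j=\frac{2^{-j}}{12\sqrt{p_j}}\le\frac14.$$

This class is convex. It is compact in the uniform norm because $t'_j\to0$.

Discard the intervals with $j>J$, and round the values on interval $j\le J$ to accuracy $4^{j-J}t'_j$. This gives an $L_2$ net of radius $C2^{-J}$ and log-cardinality at most

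$$C\sum_{j\le J}m_j(J-j+1)\le C2^{J/s}.$$

Let $\mathcal G_0$ be a closed ball of continuous functions in $B^s_{\infty,\infty}$, centered at zero and bounded by $1/4$. Then $\mathcal F=(1+\mathcal G_0+\mathcal G)/2$ is closed and convex, and has entropy of order $\epsilon^{-1/s}$. It inherits (8) from $\mathcal G_0$, so it satisfies the hypotheses.

Give $g$ independent uniform values $\pm t'_j$ on the cells. Conditionally on the other intervals, Lemma 3 applies to interval $j$ for $n\le2^{j/\beta}$, with $\rho=1$ and $v=p_j/m_j$. The resulting loss bound is $c\sqrt{p_j}2^{-j}$.

Since $\sum_j2^{j/\beta}e^{-cm_j}<\infty$, the Borel–Cantelli lemma and (24) give $\liminf L(f;\delta_n)/a_n\ge c/\sqrt K$ almost surely, for every rule. By Fubini's theorem and Fatou's lemma, $a$ is sustained. ∎

*Proof of Proposition 1:* Start with class 1). Let $l_i(j)$ be the least integer $l\ge0$ with $w_i(2^{-l})\le2^{-j}$, and let $\mathcal Q_j$ have sides $2^{-l_i(j)}$. Then

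$$M_j\le D_j\le2^dM_j,\qquad w_i(2^{-l_i(j)})\asymp2^{-j}.$$

In particular, $l_i(j)$ takes each value for a bounded number of indices $j$.

*Approximation.* Whitney's inequality in averaged form [11, Ch. 6, Secs. 4 and 5] says that, on an interval $I$ of length $u$,

$$\inf_{\deg\pi<k}\|g-\pi\|_{L_q(I)}^q\le\frac Cu\int_0^{u/k}\int_{\{x:[x,x+kv]\subset I\}}|\Delta_v^kg(x)|^q\,dx\,dv.$$

For $q=\infty$, the error is at most $C\sup_v\|\Delta_v^kg\|_\infty$.

Let $T_i$ be the orthogonal projection, in coordinate $i$, onto piecewise polynomials of degree below $k_i$ on the intervals of $\mathcal Q_j$. By scaling, its norm on $L_q$ is bounded independently of $j$. Summing Whitney's inequality over intervals and integrating over the other coordinates gives

$$\|g-T_ig\|_q\le C\Omega_i(g,2^{-l_i(j)})_q.$$

Since $g-T_1\cdots T_dg=\sum_iT_1\cdots T_{i-1}(g-T_ig)$, for $k=\max(2,\sum k_i)$ we obtain

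$$2^jE_k(g,\mathcal Q_j)_q\le C\sum_i\frac{\Omega_i(g,2^{-l_i(j)})_q}{w_i(2^{-l_i(j)})}.$$

This proves Assumption 2. Each of the classes 2)–4) is contained in a class of type 1) with the stated parameters, so it also satisfies that assumption. For class 4), take $k_i=m+1$.

*Superposition.* Fix a smooth function $0\le\phi\le1$, compactly supported in $(0,1)^d$ and equal to one on $[1/4,3/4]^d$. Its rescalings to the boxes of $\mathcal Q_j$ form a cell system for all small $b$.

Write (6) as $g=b\sum_jg_j$. The active cells of layer $j$ have total volume at most $p_j$, so

$$\|g_j\|_q\le p_j^{1/\sigma}2^{-j},\qquad\|\partial_i^{k_i}g_j\|_q\le Cp_j^{1/\sigma}2^{-j}2^{k_il_i(j)}.$$

By (11),

$$\frac{\Omega_i(g_j,2^{-l})_q}{w_i(2^{-l})}\le\frac{Cp_j^{1/\sigma}2^{-j}\min\{1,2^{k_i(l_i(j)-l)}\}}{w_i(2^{-l})}\le Cp_j^{1/\sigma}2^{-\nu|l-l_i(j)|}.\tag{25}$$

The matrix $2^{-\nu|l-l_i(j)|}$ has bounded row and column sums, and so is bounded on $\ell_\sigma$. The defining seminorm of $g$ is therefore at most $Cb$. Also $\|g\|_\infty\le Cb$ by (12). Taking $b$ small proves Assumption 1 for classes 1) and 2).

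In the isotropic case, the derivative bound holds for all partial derivatives of order $k_i$. Thus (25) holds for differences in every direction. It also holds for periodic differences, since each $g_j$ vanishes near the boundary. This covers class 3).

For class 4), write $l(j)$ for the common value of the $l_i(j)$. A derivative of $g_j$ of order at most $m$ has $L_2$ norm at most $C\omega(2^{-l(j)})$. A derivative of order $m$ has modulus at $2^{-l}$ at most

$$C\omega(2^{-l(j)})\min\{1,2^{l(j)-l}\}\le C\omega(2^{-l})2^{-\nu|l-l(j)|}.$$

Summing over $j$ verifies the constraints for small $b$.

For the classes in 5), use $D_j=2^j$ and $\theta=0$. The active cells are dyadic and none contains another, so they are disjoint. Hence $g$ is Lipschitz with constant $b\|\phi'\|_\infty$, and Assumption 1 holds for small $b$.

*The upper bound for bounded variation.* A member of $\mathrm{Lip}_{1,q}(C)$ agrees almost everywhere with a function of variation at most $C$ [11, Ch. 2]. It therefore suffices to treat $g$ of variation at most $V$. We choose a window locally, following the idea of [15] and [6].

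Let $8^j\le n<8^{j+1}$ and $t=2^{-j}$. For $0\le m\le j$, put

$$k_m=4^{j-m},\qquad\lambda_m=8^{m/2}t.$$

Window $m$ at $x$ consists of the $k_m$ nearest sample points on each side of $x$, or all points on a side that has fewer. It contains at least $k_m$ points. Let $\bar Y_m$ be the average of $2Y_i-1$ in this window. Predict $\operatorname{sgn}\bar Y_m$ for the largest $m$ with $|\bar Y_m|>\lambda_m$. If there is no such $m$, predict $1$.

A test point $X$ with $|g(X)|\le4t$ costs at most $16t\min(|g(X)|/t,\,t/|g(X)|)$. For any other test point, there is a $v=2^{-l}$, $2\le l<j$, with $2v<|g(X)|\le4v$. Assume $g(X)>0$, the other sign being symmetric.

Let $m_*$ be the largest integer with $\lambda_{m_*}\le v/2$. Then $0\le m_*\le j$ and $8^{-m_*/2}\le6t/v$. Call $X$ *good* if $g\ge v$ at all sample points in window $m_*$.

Condition on all the features, and suppose $X$ is good. Then $E\bar Y_m\ge v$ for $m\ge m_*$. A wrong decision requires $\bar Y_{m_*}\le\lambda_{m_*}$, or $\bar Y_m<-\lambda_m$ for some $m>m_*$. In either case $\bar Y_m-E\bar Y_m\le-\lambda_m$ for some $m\ge m_*$. By Hoeffding's inequality, this has probability at most

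$$\sum_{m\ge m_*}e^{-2^{m-1}}\le C8^{-m_*}\le C(t/v)^2.$$

A good point thus has expected cost at most $Ct^2/|g(X)|$.

For the other points, let $V_l$ be the sum of the variations of $g$ clipped to $[v,2v]$ and to $[-2v,-v]$. These bands have disjoint interiors, so $\sum_lV_l\le V$.

Sort the $n+1$ features, including $X$, and regard each in turn as the test point. If a point at level $l$ is not good, a clipped function varies by at least $v$ within $k_{m_*}$ ranks of it. Each successive increment is counted for at most $2k_{m_*}$ points. There are hence at most $2k_{m_*}V_l/v$ such points. By exchangeability, their contribution to the regret is at most

$$\frac{4v}{n+1}\cdot\frac{2k_{m_*}V_l}v\le8t4^{-m_*}V_l\le Ct2^{l-j}V_l.$$

Altogether, $r(f;\delta;n)\le C2^{-j}u_{j+1}$, where

$$u_{j+1}=\int\min\Big(2^j|g|,\frac1{2^j|g|}\Big)dP+\sum_{2\le l<j}2^{l-j}V_l,\qquad\sum_{j\ge0}u_{j+1}\le4+V.$$

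Since $n<8^{j+1}$, definition (3) gives $2^{-j}u_{j+1}\le2\epsilon_n(u,0)$. Lemma 2 replaces $u$ by an allocation at the cost of a constant factor. ∎
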